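\documentclass[12pt,twoside]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\e{{\rm e}}
\def\dd{\,{\rm d}}
\def\im{{\rm i}}
\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\LL{{\mathcal L}}
\def\P{{\mathcal P}}
\def\Q{{\mathcal Q}}
\def\V{{\mathcal V}}
\def\E{{\rm E}\,}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\one{\mathbf{1}}
\def\tr{{\rm tr}}
\def\Li{{\rm Li}_2}

\begin{document}

\title{\bf Exact Convergence Conditions for the Distance Covariance Series of Lancaster Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

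\maketitle

\begin{abstract}
Dueck, Edelmann, and Richards expressed the distance covariance of a Lancaster distribution as a double series, under the hypothesis that the series converges absolutely. We replace that hypothesis by conditions on the marginal tails. For any nonincreasing bound on the Lancaster coefficients, we give one condition under which the series always converges to the squared distance covariance, and a second under which it always converges absolutely. Both conditions are also necessary when the margins are atomless or equal. The results hold in all dimensions and for all exponents $\alpha\in(0,2)$, and they require no density. In particular, for such margins, absolute convergence holds for all Lancaster distributions exactly when both distance variances are finite, and for all those with square-integrable density exactly when both margins have a weak moment of order $\alpha$. We illustrate the theory with the classical Lancaster families, a bivariate Cauchy distribution, and margins for which the representation is valid although absolute convergence fails.

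\smallskip
\noindent
{\em Running head}: Convergence of the Distance Covariance Series.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Distance covariance and distance correlation, which are due to Sz\'ekely, et al.~\cite{SR,SRB}, measure dependence between random vectors of arbitrary dimensions and vanish only under independence. Their theory has been developed by Lyons \cite{Lyons} and Janson \cite{Janson}, for metric spaces; Sejdinovic, et al.~\cite{Sej}, for kernel methods; Dueck, et al.~\cite{DEGR}, for affine invariance; Edelmann, et al.~\cite{ERV}, for measures of spread; and Edelmann \cite{Edelmann}, for null distributions. A survey is given in \cite{EFP}.

Few population distance covariances are known explicitly. A general method for calculating them was found by Dueck, Edelmann, and Richards \cite[Theorem 4.1]{DER}. They showed that the squared distance covariance of a Lancaster density equals a certain double series, provided that the series converges absolutely. Their theorem does not say when this proviso holds, and they checked it by a separate argument for each family that they treated.

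To describe the problem precisely, fix $\alpha\in(0,2)$; the usual choice is $\alpha=1$. Define a measure on $\R^p$ by
$$
\omega_p({\rm d}s)=\frac{{\rm d}s}{\gamma_{p,\alpha}\|s\|^{p+\alpha}},\qquad
\gamma_{p,\alpha}=\frac{2\pi^{p/2}\,\Gamma(1-\tfrac12\alpha)}{\alpha2^\alpha\,\Gamma\big(\tfrac12(p+\alpha)\big)}.
$$
By \cite[Lemma 1]{SRB},
\begin{equation}
\label{eq:basic}
\int_{\R^p}(1-\cos\langle s,x\rangle)\,\omega_p({\rm d}s)=\|x\|^\alpha,\qquad x\in\R^p.
\end{equation}
Let $X\in\R^p$ and $Y\in\R^q$ have joint characteristic function $\psi_{X,Y}$ and marginal characteristic functions $\psi_X$ and $\psi_Y$, and put $\Delta(s,t)=\psi_{X,Y}(s,t)-\psi_X(s)\psi_Y(t)$. The {\em distance covariance} $\V(X,Y)\in[0,\infty]$ and the {\em distance correlation} $\mathcal R(X,Y)$ are given by
$$
\V^2(X,Y)=\iint|\Delta(s,t)|^2\,\omega_p({\rm d}s)\,\omega_q({\rm d}t),\qquad
\mathcal R(X,Y)=\frac{\V(X,Y)}{\sqrt{\V(X,X)\V(Y,Y)}},
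$$
the latter when the {\em distance variances} $\V^2(X,X)$ and $\V^2(Y,Y)$ are positive and finite. The formula of \cite{DER} is
\begin{equation}
\label{eq:series}
\V^2(X,Y)=\sum_{j,k\ge1}\rho_j\,\rho_k\,\A_{j,k}\,\B_{j,k},
\end{equation}
where the $\rho_n$ are the Lancaster coefficients, and $\A_{j,k}$ and $\B_{j,k}$ are singular integrals formed from the orthonormal functions of the Lancaster expansion. The terms of this series can have either sign, and the matrices $(\A_{j,k})$ and $(\B_{j,k})$ need not define compact, or even bounded, operators. As we shall see, the series can diverge when $\V(X,Y)$ is finite.

In this paper we determine when (\ref{eq:series}) is valid. Given the margins and a bound $|\rho_n|\le r_n$, we form two quantities, $J_1\le J_2$, from the $r_n$ and the marginal tail probabilities. Theorem \ref{thm:main} states that (\ref{eq:series}) holds for every such Lancaster distribution if $J_1<\infty$, and holds with absolute convergence if $J_2<\infty$. It also states that both conditions are necessary if the margins are atomless or equal. For such margins, the following are among the consequences.

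\begin{enumerate}
\item Absolute convergence holds for every Lancaster distribution whose density with respect to the product of the margins is square-integrable, which is the setting of \cite{DER}, if and only if $\Pr(\|X\|>t)$ and $\Pr(\|Y\|>t)$ are $O(t^{-\alpha})$. If this condition fails then no rate of decay of the $\rho_n$ guarantees convergence.
\item Absolute convergence holds for every Lancaster distribution, singular ones included, if and only if both distance variances are finite. The sufficiency holds for all margins, so the proviso of \cite{DER} is superfluous whenever $\mathcal R(X,Y)$ is defined.
\item There are Lancaster densities for which (\ref{eq:series}) is valid but the series is not absolutely convergent.
\end{enumerate}

Apart from \cite{DER}, the closest earlier work identifies distance covariance with a Hilbert--Schmidt norm \cite{Janson,Lyons,Sej}. Wang, et al.~\cite{WYD} used this to expand $\V^2(X,Y)$ in the eigenfunctions of the centered distance kernels; theirs is a different series, with nonnegative terms. From the Hilbert--Schmidt viewpoint, the sufficiency in the second statement is a short application of the Cauchy--Schwarz inequality. Our main contribution is the pair of exact conditions, which reach beyond the Hilbert--Schmidt case, and the constructions which prove their necessity. Janson \cite{Janson} found the minimal moment conditions for several definitions of distance covariance and considered refinements in Lorentz spaces, but his results do not concern (\ref{eq:series}). Our use of dyadic tail sequences is modeled on the criteria for Hardy-type operators of Muckenhoupt \cite{Muck} and Aleksandrov, et al.~\cite{AJPR}.

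\section{The Lancaster distributions}
\label{sec:lancaster}

Throughout, $X$ and $Y$ have distributions $\mu$ and $\nu$, neither of which is a point mass. We write $L^2_0(\mu)$ for the real functions in $L^2(\mu)$ with mean zero. A {\em Lancaster expansion} of $(X,Y)$ consists of finite or infinite orthonormal sequences $P_1,P_2,\ldots$ in $L_0^2(\mu)$ and $Q_1,Q_2,\ldots$ in $L_0^2(\nu)$, and nonzero real numbers $\rho_n$, such that
\begin{equation}
\label{eq:lancaster}
{\rm Cov}\big(f(X),g(Y)\big)=\sum_n\rho_n\,\langle f,P_n\rangle\,\langle g,Q_n\rangle,
\qquad f\in L^2(\mu),\ g\in L^2(\nu).
\end{equation}
The number $\rho_{\max}=\sup_n|\rho_n|\le1$ is then the maximal correlation of $X$ and $Y$.

The usual definition \cite{DER,Koudou,Lancaster} asks for orthonormal bases, beginning with the constant $1$, such that $\E P_m(X)Q_n(Y)=\rho_n\delta_{m,n}$. Deleting the constants and the terms with $\rho_n=0$ gives (\ref{eq:lancaster}). The distribution has a density in $L^2(\mu\otimes\nu)$ if and only if $\sum\rho_n^2<\infty$, and by the singular value decomposition every distribution with such a density has a Lancaster expansion. If the $\rho_n$ are positive and distinct then the distribution determines the expansion up to signs and labeling.

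A {\em majorant} is a sequence $r$ with $1\ge r_1\ge r_2\ge\cdots$ and all $r_n>0$. We denote by $\LL(\mu,\nu;r)$ the class of all Lancaster expansions with margins $\mu$ and $\nu$ for which $|\rho_n|\le r_n$ for all $n$. The choice $r_n\equiv1$ imposes no restriction.

\section{Examples of Lancaster expansions}
\label{sec:expansions}

\subsection{The classical distributions}
\label{sub:classical}

For normal, gamma, Poisson, and negative binomial margins, the classical choices of $P_n$ and $Q_n$ are the normalized Hermite, Laguerre, Charlier, and Meixner polynomials \cite{Griffiths,Koudou,SB}. Let $\zeta$ be a random variable with values in $[-1,1]$ in the normal case, and in $[0,1]$ otherwise. For equal margins, $\rho_n=\E\zeta^n$ is a sequence of Lancaster coefficients. For gamma margins with shape parameters $\beta_1\ge\beta_2$, so is $\rho_n=[(\beta_2)_n/(\beta_1)_n]^{1/2}\,\E\zeta^n$, where $(\beta)_n$ is the rising factorial. In each case $\rho_1={\rm Corr}(X,Y)$. A multivariate normal distribution has a Lancaster expansion in products of Hermite polynomials of its canonical variates.

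\subsection{A bivariate Cauchy distribution}
\label{sub:cauchy}

Let $0<\rho<1$, and let $(\Theta,\Theta')$ have the density
$$
\pi^{-2}\Big(1+2\sum_{n=1}^\infty\rho^n\cos n\theta\,\cos n\theta'\Big),\qquad 0<\theta,\theta'<\pi.
$$
The expression in parentheses is positive, being the average of the Poisson kernel at $\theta-\theta'$ and at $\theta+\theta'$. The variables $X=\cot\Theta$ and $Y=\cot\Theta'$ are standard Cauchy, and they have a Lancaster expansion with $\rho_n=\rho^n$ and $P_n(\cot\theta)=Q_n(\cot\theta)=\sqrt2\cos n\theta$.

\subsection{Expansions in step functions}
\label{sub:step}

The following mixtures of conditional expectation kernels will supply all our counterexamples. Let $C_0,C_1,\ldots$ be disjoint bounded Borel sets in $\R^p$, and let $C'_0,C'_1,\ldots$ be such sets in $\R^q$. Assume that $\mu(C_n)=\nu(C_n')>0$ for all $n$ and that $\mu(C_0)\ge\frac12$. Let $W_N$ be the $N$-dimensional space of mean-zero linear combinations of $\one_{C_0},\ldots,\one_{C_N}$. Replacing each $C_n$ by $C_n'$ defines an isometry $f\mapsto f'$ from $\bigcup_NW_N$ into $L_0^2(\nu)$.

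\begin{proposition}
\label{prop:step}
Let $r$ be a majorant and let $0=M_0<M_1<\cdots$ be integers. For each $m\ge1$, let $\{P_n:M_{m-1}<n\le M_m\}$ be any orthonormal basis of $W_{M_m}\ominus W_{M_{m-1}}$, and put $Q_n=P_n'$. Then there are distinct numbers $\rho_n$, with
\begin{equation}
\label{eq:rho}
\tfrac18r_{M_m}\le\rho_n\le\tfrac14r_{M_m}\qquad\hbox{for }M_{m-1}<n\le M_m,
\end{equation}
such that $(\rho_n,P_n,Q_n)_{n\ge1}$ belongs to $\LL(\mu,\nu;r)$. The corresponding distribution is absolutely continuous with respect to $\mu\otimes\nu$.
\end{proposition}

\begin{proof}
Let $R_N=C_0\cup\cdots\cup C_N$, and define $R_N'$ likewise. The kernel of the orthogonal projection onto $W_{M_m}$ does not depend on the choice of basis, so
$$
\Pi_m(x,y):=\sum_{n=1}^{M_m}P_n(x)Q_n(y)
=\sum_{n=0}^{M_m}\frac{\one_{C_n}(x)\one_{C_n'}(y)}{\mu(C_n)}
-\frac{\one_{R_{M_m}}(x)\one_{R'_{M_m}}(y)}{\mu(R_{M_m})}\ge-2.
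$$
The $n$th term of the second sum has norm $\mu(C_n)$ in $L^1(\mu\otimes\nu)$. Hence $\Pi_m$ has $L^1$-norm at most $2$ and converges in $L^1$ to a function $\Pi_\infty\ge-2$.

Put $\theta_m=r_{M_m}/4$ and $\theta_\infty=\lim\theta_m$. For $M_{m-1}<n\le M_m$, choose $\varepsilon_n\in(0,\theta_m/2)$ so that the numbers $\rho_n=\theta_m-\varepsilon_n$ are all distinct and $\sum\varepsilon_n\|P_n\|_\infty\|Q_n\|_\infty\le\frac12$. The function
$$
1+\sum_{m\ge1}(\theta_m-\theta_{m+1})\Pi_m(x,y)+\theta_\infty\Pi_\infty(x,y)-\sum_{n\ge1}\varepsilon_nP_n(x)Q_n(y)
$$
is integrable and is at least $1-2\theta_1-\frac12\ge0$. Every term after the first integrates to zero in each variable, so the function is a density with respect to $\mu\otimes\nu$ having margins $\mu$ and $\nu$. Termwise integration gives (\ref{eq:lancaster}) for bounded $f$ and $g$, and the general case follows by continuity.
\end{proof}

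\section{Convergence of the distance covariance series}
\label{sec:main}

For $f,g\in L_0^2(\mu)$, let $\hat f(s)=\E\e^{\im\langle s,X\rangle}f(X)$ and
$$
a(f)=\int|\hat f(s)|^2\,\omega_p({\rm d}s),\qquad
a(f,g)=\int\hat f(s)\,\hat g(-s)\,\omega_p({\rm d}s).
$$
The second integral is defined, real, and symmetric when $a(f)$ and $a(g)$ are finite. By the uniqueness theorem for Fourier transforms, $a(f)>0$ if $f\ne0$. Define $b$ in the same way from $\nu$. For a Lancaster expansion, put
$$
\P_n=\hat P_n,\qquad \Q_n=\hat Q_n,\qquad \A_{j,k}=a(P_j,P_k),\qquad \B_{j,k}=b(Q_j,Q_k).
$$
This is the notation of \cite{DER}, except that the constants $\gamma_{p,\alpha}$ and $\gamma_{q,\alpha}$ have been absorbed. For finite sets $F$ and $G$, let
$$
S(F,G)=\sum_{j\in F}\sum_{k\in G}\rho_j\rho_k\A_{j,k}\B_{j,k}.
$$
We say that the series (\ref{eq:series}) {\em converges} if all $\A_{n,n}$ and $\B_{n,n}$ are finite and the net $S(F,G)$, directed by inclusion, has a finite limit. This notion does not depend on how the terms are labeled, as is appropriate for the unordered index set of \cite{DER}.

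The margins will enter through the tail sequences
$$
u_k=2^{k\alpha}\Pr(\|X\|>2^k),\qquad v_k=2^{k\alpha}\Pr(\|Y\|>2^k),\qquad k\in\Z.
$$
Let $u_n^*=\sup_{\#K=n}\min_{k\in K}u_k$, $n\ge1$, be the nonincreasing rearrangement of $u$, and write $|u|_K=(\sum_{k\in K}u_k^2)^{1/2}$. Given a majorant $r$, divide $\N=\{1,2,\ldots\}$ into the consecutive intervals
$$
I_m=\{n:2^{-m-1}<r_n\le2^{-m}\},\qquad m\ge0,
$$
some of which may be empty and one of which may be infinite. Define
\begin{align}
J_1=J_1(u,v)&=\sup_{\sigma,\tau}\sum_{n\ge1}r_n^2\,u_{\sigma(n)}v_{\tau(n)}=\sum_{n\ge1}r_n^2\,u_n^*\,v_n^*,\label{eq:J1}\\
J_2=J_2(u,v)&=\sup_{\sigma,\tau}\sum_{m\ge0}4^{-m}\,|u|_{\sigma(I_m)}\,|v|_{\tau(I_m)},\label{eq:J2}
\end{align}
where $\sigma$ and $\tau$ range over all injections of $\N$ into the index sets of $u$ and $v$. The second equality in (\ref{eq:J1}) is the rearrangement inequality. We use the same definitions for other nonnegative sequences. By the Cauchy--Schwarz inequality,
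\begin{equation}
\label{eq:Jcompare}
J_1\le J_2\le4\Big(\sum_n(r_nu_n^*)^2\Big)^{1/2}\Big(\sum_n(r_nv_n^*)^2\Big)^{1/2}.
\end{equation}
Note also that $J_1<\infty$ forces $u$ and $v$ to be bounded. Below, $C$ denotes a constant which depends only on $\alpha$ and may change from line to line.

\begin{theorem}
\label{thm:main}
Let $\mu$ and $\nu$ be distributions on $\R^p$ and $\R^q$, and let $r$ be a majorant.
\begin{itemize}
\item[\rm(i)] If $J_1<\infty$ then, for every member of $\LL(\mu,\nu;r)$, the series {\rm(\ref{eq:series})} converges to $\V^2(X,Y)$, and $\V^2(X,Y)\le CJ_1$.
\item[\rm(ii)] If $J_2<\infty$ then, in addition, $\sum_{j,k}|\rho_j\rho_k\A_{j,k}\B_{j,k}|\le CJ_2$.
\end{itemize}
Conversely, suppose that $\mu$ and $\nu$ are both atomless, or that $\mu=\nu$.
\begin{itemize}
\item[\rm(iii)] If $J_1=\infty$ then, for some member of $\LL(\mu,\nu;r)$, we have $\sum_n\rho_n^2\A_{n,n}\B_{n,n}=\infty$ and the series does not converge.
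\item[\rm(iv)] If $J_2=\infty$ then, for some member of $\LL(\mu,\nu;r)$, the series does not converge absolutely.
\end{itemize}
In {\rm(iii)} and {\rm(iv)}, the distribution can be chosen absolutely continuous with respect to $\mu\otimes\nu$, with distinct positive $\rho_n$, and with every $\A_{j,k}$ and $\B_{j,k}$ finite.
\end{theorem}

Since the $\rho_n$ in (iii) and (iv) are distinct, the divergence is a property of the distribution and cannot be removed by a change of basis.

\subsection{Sufficiency of the conditions}

We begin with a single expansion.

\begin{lemma}
\label{lem:single}
{\rm(a)} Suppose that all $\A_{n,n}$ and $\B_{n,n}$ are finite. Then the series {\rm(\ref{eq:series})} converges if and only if $\sup_FS(F,F)<\infty$. In that case its sum is $\V^2(X,Y)$, and $\sum_n\rho_n^2\A_{n,n}\B_{n,n}<\infty$.

{\rm(b)} Suppose that $\mu=\nu$, and that $P_n=Q_n$ and $\rho_n>0$ for all $n$. If $\V(X,Y)<\infty$ then the series converges absolutely.
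\end{lemma}

\begin{proof}
Let $T_n(s,t)=\rho_n\P_n(s)\Q_n(t)$ and $T_F=\sum_{n\in F}T_n$. By (\ref{eq:lancaster}) and Bessel's inequality, we have pointwise
\begin{equation}
\label{eq:pointwise}
\Delta=\sum_nT_n,\qquad\sum_n|T_n|\le1.
\end{equation}

(a) In $L^2(\omega_p\otimes\omega_q)$ we have $S(F,G)=\langle T_F,T_G\rangle$, and so $\|T_F-T_G\|^2=S(F,F)+S(G,G)-2S(F,G)$. Thus the series converges if and only if $\sum T_n$ converges unconditionally in norm. In that case the $T_F$ are bounded, and their limit is $\Delta$ by (\ref{eq:pointwise}), so $S(F,G)\to\V^2(X,Y)$.

For the converse we use Orlicz's classical argument. Suppose that $\|T_F\|\le M$ for all $F$, and let $F_1,\ldots,F_l$ be disjoint. Then $\|\sum_i\pm T_{F_i}\|\le2M$, and averaging over the signs gives $\sum_i\|T_{F_i}\|^2\le4M^2$. This implies the Cauchy criterion for unconditional convergence. Taking the $F_i$ to be singletons proves the last assertion.

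(b) Define $\A_{j,k}^\varepsilon$ like $\A_{j,k}$, with the integral restricted to $\{\|s\|>\varepsilon\}$. This set has finite $\omega_p$-measure, so (\ref{eq:pointwise}) and Fubini's theorem give
$$
\sum_{j,k}\rho_j\rho_k(\A^\varepsilon_{j,k})^2=\iint_{\|s\|,\|t\|>\varepsilon}|\Delta(s,t)|^2\,\omega_p({\rm d}s)\,\omega_p({\rm d}t)\le\V^2(X,Y).
$$
Let $\varepsilon\to0$. Monotone convergence shows that each $\A_{n,n}$ is finite, and then Fatou's lemma gives $\sum\rho_j\rho_k\A_{j,k}^2\le\V^2(X,Y)$.
\end{proof}

Next we relate the form $a$ to the tail sequence. Let $\Phi_x(s)=\e^{\im\langle s,x\rangle}-1$. By (\ref{eq:basic}), in $L^2(\omega_p)$ we have
\begin{equation}
\label{eq:Phi}
\langle\Phi_x,\Phi_y\rangle=\|x\|^\alpha+\|y\|^\alpha-\|x-y\|^\alpha,\qquad
\|\Phi_x-\Phi_y\|^2=2\|x-y\|^\alpha.
\end{equation}
For $f\in L^2(\mu)$, let $Uf(s)=\int\Phi_x(s)f(x)\,\mu({\rm d}x)$. If $f$ has mean zero then $Uf=\hat f$, and Minkowski's inequality gives
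\begin{equation}
\label{eq:mink}
a(f)^{1/2}=\|Uf\|\le\sqrt2\int\|x\|^{\alpha/2}|f(x)|\,\mu({\rm d}x).
\end{equation}
We denote by $D_k$ the shell $\{x:2^k<\|x\|\le2^{k+1}\}$.

\begin{lemma}
\label{lem:major}
If $f_1,\ldots,f_N\in L_0^2(\mu)$ are orthonormal then $\sum_{i=1}^Na(f_i)\le C\sum_{n=1}^Nu_n^*$.
\end{lemma}

\begin{proof}
We may assume that $u$ is bounded. Let $0<\|x\|\le\|y\|$. If $\alpha\le1$ then $|\langle\Phi_x,\Phi_y\rangle|\le2\|x\|^\alpha$, by subadditivity. If $\alpha>1$ then $|\langle\Phi_x,\Phi_y\rangle|\le5\|x\|\,\|y\|^{\alpha-1}$, by the mean value theorem. Thus, with $\delta=\frac12\min(\alpha,2-\alpha)$,
$$
|\langle\Phi_x,\Phi_y\rangle|\le C\,2^{(k+l)\alpha/2}\,2^{-\delta|k-l|},\qquad x\in D_k,\ y\in D_l.
$$
For $f\in L^2(\mu)$ we have $2^{k\alpha/2}\int_{D_k}|f|\dd\mu\le u_k^{1/2}\|f\one_{D_k}\|$. Hence, for finite $K\subset\Z$ and $D_K=\bigcup_{k\in K}D_k$,
\begin{equation}
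\label{eq:opbound}
\|U(f\one_{D_K})\|^2\le C\sum_{k,l\in K}2^{-\delta|k-l|}(u_ku_l)^{1/2}\|f\one_{D_k}\|\,\|f\one_{D_l}\|
\le C\|f\|^2\sup_{k\in K}u_k.
\end{equation}
By Fatou's lemma, the resulting bound also holds for infinite $K$. On the other hand, applying Bessel's inequality for each $s$ and then integrating, we find that
\begin{equation}
\label{eq:trbound}
\sum_{i=1}^N\|U(f_i\one_{D_K})\|^2\le\int_{D_K}\|\Phi_x\|^2\,\mu({\rm d}x)\le2^{1+\alpha}\sum_{k\in K}u_k.
\end{equation}
The set $K=\{k:u_k>u_N^*\}$ has fewer than $N$ elements, and $Uf_i=U(f_i\one_{D_K})+U(f_i\one_{D_{\Z\setminus K}})$ because $\Phi_0=0$. We apply (\ref{eq:trbound}) to the first part and (\ref{eq:opbound}) to the second, obtaining $\sum_ia(f_i)\le C\sum_{n<N}u_n^*+CNu_N^*$. This proves the lemma.
\end{proof}

For nonnegative vectors $w,w'\in\R^N$, write $w\prec_{\rm w}w'$ if, for every $n$, the sum of the $n$ largest entries of $w$ is at most the corresponding sum for $w'$. Let $s(M)$ be the vector of singular values $s_1(M)\ge s_2(M)\ge\cdots$ of a square matrix $M$, and let $\|\cdot\|_2$ be the Frobenius norm. We use three standard facts \cite[Chapters II--IV]{Bhatia}:
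\begin{itemize}
\item[(M1)] $|\tr(M_1M_2M_3M_4)|\le\sum_is_i(M_1)s_i(M_2)s_i(M_3)s_i(M_4)$.
\item[(M2)] For each $n$, $s_1(M)+\cdots+s_n(M)$ is a unitarily invariant norm.
\item[(M3)] If $w\prec_{\rm w}w'$ then $w$ is bounded above, entrywise, by a convex combination of permutations of $w'$.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:main}, parts {\rm(i)} and {\rm(ii)}]
The sequences $u$ and $v$ are bounded, so all $\A_{n,n}$ and $\B_{n,n}$ are finite by Lemma \ref{lem:major}. Fix a set $F$ of $N$ indices. The matrices $A=(\A_{j,k})_{j,k\in F}$ and $B=(\B_{j,k})_{j,k\in F}$ are positive semidefinite. Applying Lemma \ref{lem:major} to the functions which correspond to their eigenvectors, we obtain
\begin{equation}
\label{eq:weak}
s(A)\prec_{\rm w}C(u_1^*,\ldots,u_N^*),\qquad s(B)\prec_{\rm w}C(v_1^*,\ldots,v_N^*).
\end{equation}

(i) The matrix $\Lambda={\rm diag}(\rho_n:n\in F)$ satisfies $s_i(\Lambda)\le r_i$. By (M1), (\ref{eq:weak}), and two summations by parts,
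$$
S(F,F)=\tr(\Lambda A\Lambda B)\le\sum_{i=1}^Nr_i^2\,s_i(A)\,s_i(B)\le CJ_1.
$$
Lemma \ref{lem:single}(a) now applies.

(ii) Let $F_m=F\cap I_m$, and let $A_{m,m'}$ and $B_{m,m'}$ be the blocks of $A$ and $B$ indexed by $F_m\times F_{m'}$. By symmetry and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:blocks}
\sum_{j,k\in F}|\rho_j\rho_k\A_{j,k}\B_{j,k}|\le2\sum_{\ell\ge0}2^{-\ell}\sum_{m\ge0}4^{-m}\|A_{m,m+\ell}\|_2\,\|B_{m,m+\ell}\|_2.
\end{equation}
Fix $\ell$, and let $A^{(\ell)}$ be obtained from $A$ by keeping the blocks $A_{m,m+\ell}$, $m\ge0$, and replacing the others by zero. We use the averaging device described in \cite{Bhatia2}. If $Z_\theta$ is the diagonal matrix with entries $\e^{\im m\theta}$ on $F_m$ then
$$
A^{(\ell)}=\frac1{2\pi}\int_0^{2\pi}\e^{-\im\ell\theta}Z_\theta^*AZ_\theta\dd\theta,
$$
so $s(A^{(\ell)})\prec_{\rm w}s(A)$ by (M2). The matrix $A^{(\ell)}A^{(\ell)\top}$ is block diagonal, with blocks $A_{m,m+\ell}A_{m,m+\ell}^\top$. We may therefore list the singular values of $A^{(\ell)}$ as $(w_n)_{n\in F}$ in such a way that $|w|_{F_m}=\|A_{m,m+\ell}\|_2$ for all $m$. Define $w'$ similarly from $B$.

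The inner sum in (\ref{eq:blocks}) equals $\sum_m4^{-m}|w|_{F_m}|w'|_{F_m}$, which is increasing, convex, and homogeneous in each of $w$ and $w'$. By (\ref{eq:weak}) and (M3), it is at most $C$ times its largest value at permutations of $(u_1^*,\ldots,u_N^*)$ and $(v_1^*,\ldots,v_N^*)$. That value is at most $J_2$, because for each $\varepsilon>0$ there are distinct $k_1,\ldots,k_N$ with $u_{k_n}>u_n^*-\varepsilon$, and likewise for $v$. Hence (\ref{eq:blocks}) is at most $CJ_2$, uniformly in $F$.
\end{proof}

\subsection{Necessity of the conditions}

We need two further lemmas. The first replaces an infinite supremum by a single divergent sum, leaving room for four basis functions per term.

\begin{lemma}
\label{lem:seq}
Let $\xi$ and $\eta$ be sequences of strictly positive numbers, indexed by $\N$.

{\rm(a)} If $J_1(\xi,\eta)=\infty$ then $\sum_ir_{4i}^2\,\xi_{\sigma(i)}\eta_{\tau(i)}=\infty$ for some injections $\sigma$ and $\tau$.

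{\rm(b)} If $J_2(\xi,\eta)=\infty$ then there are injections $\sigma$ and $\tau$ and integers $0=N_0<N_1<\cdots$ such that, with $G_l=\{N_{l-1}+1,\ldots,N_l\}$,
\begin{equation}
\label{eq:divblocks}
\sum_{l\ge1}r_{4N_l}^2\,|\xi|_{\sigma(G_l)}\,|\eta|_{\tau(G_l)}=\infty.
\end{equation}
\end{lemma}

\begin{proof}
If $\xi$ is unbounded, take $\tau(i)=i$ and $N_l=l$, and choose the $\sigma(i)$ successively so that $r_{4i}^2\xi_{\sigma(i)}\eta_i\ge1$. This proves both parts. By symmetry, we may now assume that $\xi$ and $\eta$ are bounded. At least $n$ terms of $\xi$ exceed $\xi_n^*/2$, so there is an injection $\sigma_0$ with $\xi_{\sigma_0(n)}>\xi_n^*/2$ for all $n$. Define $\tau_0$ likewise for $\eta$.

(a) The sequence $r_n^2\xi_n^*\eta_n^*$ is nonincreasing and not summable. Hence $\sum r_{4i}^2\xi_i^*\eta_i^*\ge\sum r_{4i}^2\xi_{4i}^*\eta_{4i}^*=\infty$, and we may take $\sigma=\sigma_0$ and $\tau=\tau_0$.

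(b) Let $\Xi_N=(\sum_{n\le N}(\xi_n^*)^2)^{1/2}$, and define $H_N$ likewise from $\eta$. Suppose first that $r_N^2\Xi_N$ is unbounded. Since $\Xi_{8N}\le\sqrt8\,\Xi_N$, the sequence $r_{4N}^2\Xi_N$ is also unbounded. With $\sigma=\sigma_0$ and $\tau(i)=i$, the $l$th term of (\ref{eq:divblocks}) is at least
$$
\tfrac12\,r_{4N_l}^2\,(\Xi_{N_l}-\Xi_{N_{l-1}})\,\eta_{N_{l-1}+1}.
$$
Given $N_{l-1}$, we can choose $N_l$ so that this exceeds $1$. The case in which $r_N^2H_N$ is unbounded is symmetric.

Suppose now that $r_N^2\Xi_N\le M$ and $r_N^2H_N\le M$ for all $N$. With $d_m=\#I_m$, it follows that
\begin{equation}
\label{eq:4M}
4^{-m}|\xi|_K\le4M\quad\hbox{and}\quad4^{-m}|\eta|_K\le4M\qquad\hbox{whenever }\#K\le d_m.
\end{equation}
Every $d_m$ is finite, for otherwise $\xi$ and $\eta$ would be square-summable and $J_2(\xi,\eta)$ would be finite.

By a {\em selection} we mean a set of levels $m$, together with pairwise disjoint sets $K_m$ and pairwise disjoint sets $L_m$ such that $\#K_m=\#L_m=d_m$. Its {\em value} is $\sum4^{-m}|\xi|_{K_m}|\eta|_{L_m}$. By hypothesis, finite selections have unbounded values. Level $m$ contributes at most $4^{-m}d_m\xi_1^*\eta_1^*$. By (\ref{eq:4M}), replacing one element of some $K_m$ or $L_m$ by an unused index lowers the value by at most $4M\max(\xi_1^*,\eta_1^*)$. Therefore the values remain unbounded if we forbid all levels with $d_m<4$, finitely many other levels, and finitely many indices. By joining finite selections of value at least $1$, each avoiding the levels and indices of its predecessors, we obtain a selection of infinite value with levels $m_1<m_2<\cdots$ and all $d_{m_l}\ge4$.

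In each of $K_{m_l}$ and $L_{m_l}$, keep only the indices of the $\lfloor d_{m_l}/4\rfloor\ge d_{m_l}/8$ largest terms of $\xi$ and $\eta$, respectively. This divides each contribution by at most $8$. Listing the retained indices in order of level defines $\sigma$, $\tau$, and the $N_l$. Finally, $4N_l\le d_0+\cdots+d_{m_l}=\max I_{m_l}$, so $r_{4N_l}>2^{-m_l-1}$, and (\ref{eq:divblocks}) follows.
\end{proof}

The second lemma explains why Frobenius norms govern absolute convergence. For a $d\times d$ matrix $A$, let $A^\circ=A-d^{-1}(\tr A)I$.

\begin{lemma}
\label{lem:rotate}
There is an absolute constant $c_0>0$ such that, for all $d\ge2$ and all real symmetric $d\times d$ matrices $A$ and $B$, some orthonormal basis $e_1,\ldots,e_d$ of $\R^d$ satisfies
$$
\sum_{j\ne k}|\langle Ae_j,e_k\rangle\langle Be_j,e_k\rangle|\ge c_0\|A^\circ\|_2\|B^\circ\|_2.
$$
\end{lemma}

\begin{proof}
We may assume that $A=A^\circ\ne0$ and $B=B^\circ\ne0$. Let the $e_j$ be the columns of a Haar-distributed orthogonal matrix. The fourth moments of the uniform distribution on the sphere give $\E\langle Ae_1,e_1\rangle^2=2\|A\|_2^2/(d(d+2))$. Since $\sum_{j,k}\langle Ae_j,e_k\rangle^2=\|A\|_2^2$, we deduce that
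\begin{equation}
\label{eq:haar}
\E\langle Ae_1,e_2\rangle^2=\frac{\|A\|_2^2}{(d-1)(d+2)}.
\end{equation}
Let $G$ and $G'$ be independent standard normal vectors, and put $G''=\|G\|^2G'-\langle G,G'\rangle G$. By rotational invariance, we may realize $(e_1,e_2)$ as $(G/\|G\|,G''/\|G''\|)$, and this pair is independent of $V=\|G\|\,\|G''\|$. The variable $Z_A=V\langle Ae_1,e_2\rangle=\langle AG,G''\rangle$ is a polynomial of degree $4$ in $(G,G')$, and so is the analogous variable $Z_B$.

The inequality of Carbery and Wright \cite[Theorem 8]{CW} implies that every nonzero polynomial $Z$ of degree at most $4$ in independent standard normal variables satisfies $\Pr\big(|Z|\le\varepsilon(\E Z^2)^{1/2}\big)\le c_1\varepsilon^{1/4}$, where $c_1$ is an absolute constant. Choosing $\varepsilon$ so that this bound is $\frac14$, we obtain $\E|Z_AZ_B|\ge\frac12\varepsilon^2(\E Z_A^2)^{1/2}(\E Z_B^2)^{1/2}$. On dividing by $\E V^2$ and using (\ref{eq:haar}), we get
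$$
\E\sum_{j\ne k}|\langle Ae_j,e_k\rangle\langle Be_j,e_k\rangle|\ge\frac{\varepsilon^2}2\,\frac d{d+2}\,\|A\|_2\|B\|_2.
$$
Thus we may take $c_0=\varepsilon^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, parts {\rm(iii)} and {\rm(iv)}]
The plan is to find step functions on which only $a$ is large and others on which only $b$ is large, and then to mix the two kinds within the blocks of Proposition \ref{prop:step}.

\smallskip
{\em Step 1: Reduction to shells.} Fix $k_0$ so that the ball $\Omega=\{\|x\|\le2^{k_0-1}\}$ has $\mu(\Omega)\ge\frac{15}{16}$, and put $z_k=2^{k\alpha}\mu(D_k)$. We say that a strictly positive sequence $(\xi_i)_{i\in\N}$ {\em covers} $\mu$ if there are $c>0$ and an injection $k\mapsto i(k)$, defined on $\{k\ge k_0:z_k>0\}$, such that $\xi_{i(k)}\ge cz_k$.

Let $J$ be $J_1$ or $J_2$. In each argument, $J$ is monotone, positively homogeneous, countably subadditive, and invariant under relabeling. Since $u_k=\sum_{i\ge0}2^{-i\alpha}z_{k+i}$, for such a sequence $\xi$ we have
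$$
(1-2^{-\alpha})\,J(u,v)\le J(z,v)\le\Big(c^{-1}+\xi_1^{-1}\sum_{k<k_0}z_k\Big)J(\xi,v),
$$
where the last sum is finite. The same reasoning applies to the second argument. Consequently, if $\xi$ covers $\mu$ and $\eta$ covers $\nu$ then $J(u,v)=\infty$ implies $J(\xi,\eta)=\infty$.

\smallskip
{\em Step 2: A lower bound for $a$.} For disjoint sets $E_1$ and $E_2$ of positive measure, let the {\em contrast} $h(E_1,E_2)$ be the function $\one_{E_1}/\mu(E_1)-\one_{E_2}/\mu(E_2)$, normalized in $L^2(\mu)$. Suppose that $k\ge k_0$, that $E$ is disjoint from $D_k$, that $\mu(E)\ge\mu(D_k)>0$, and that $\mu(E\cap\Omega)\ge\frac{15}{16}\mu(E)$. We claim that
\begin{equation}
\label{eq:lower}
a\big(h(D_k,E)\big)\ge c\,z_k,
\end{equation}
where $c>0$ depends only on $p$ and $\alpha$.

Let $\varphi$ be the standard normal density on $\R^p$. For $t>0$ and $f\in L_0^2(\mu)$, the Cauchy--Schwarz inequality gives
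\begin{align*}
\Big(\int f(x)\,\e^{-\|x\|^2/(2t^2)}\mu({\rm d}x)\Big)^2&=\Big|\int\hat f(s)\,t^p\varphi(ts)\dd s\Big|^2\\
&\le t^{-\alpha}\,a(f)\,\gamma_{p,\alpha}\int\varphi(s)^2\|s\|^{p+\alpha}\dd s.
\end{align*}
For $t=2^k$, the averages of $\e^{-\|x\|^2/(2t^2)}$ over $E$ and over $D_k$ differ by at least $\frac{15}{16}\e^{-1/8}-\e^{-1/2}>\frac15$. The square of the normalizing factor of $h(D_k,E)$ is $(\mu(D_k)^{-1}+\mu(E)^{-1})^{-1}\ge\mu(D_k)/2$. This proves (\ref{eq:lower}).

\smallskip
{\em Step 3: Equal margins.} If $\mu=\nu$ then $J_2\le4J_1$ by (\ref{eq:Jcompare}), so it suffices to prove (iii). Since $J_1=\infty$, the support of $\mu$ is unbounded. Hence the positive $z_k$ with $k\ge k_0$ form an infinite sequence, which covers $\mu$. By Step 1, Lemma \ref{lem:seq}(a), and the inequality $2xy\le x^2+y^2$, there are distinct $k_1,k_2,\ldots\ge k_0$ with $z_{k_n}>0$ and $\sum r_n^2z_{k_n}^2=\infty$.

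Apply Proposition \ref{prop:step} with $C_0=C_0'=\Omega$, $C_n=C_n'=D_{k_n}$, $M_m=m$, and $P_n=Q_n=h(C_n,C_0\cup\cdots\cup C_{n-1})$. By (\ref{eq:rho}) and (\ref{eq:lower}), $\sum\rho_n^2\A_{n,n}^2=\infty$. By Lemma \ref{lem:single}(a), the series does not converge.

\smallskip
{\em Step 4: The sets $C_n$ for atomless margins.} We use repeatedly the fact that, for an atomless measure, a set has subsets of every smaller measure. Pair each shell $D_k$ of positive measure, $k\ge k_0$, with a subset of $\Omega$ of the same measure. Choose also infinitely many pairs of subsets of $\Omega$, of total measure at most $\frac18$, the two sets in each pair having equal positive measure. All these sets are taken to be disjoint. Their total measure is at most $\frac14$, and they leave unused a part of $\Omega$ of measure at least $\frac34$.

Enumerate all the pairs, and let $\xi_i$ be the value of $a$ at the contrast of the $i$th pair. The $\xi_i$ are positive, they are finite by (\ref{eq:mink}), and they cover $\mu$ by (\ref{eq:lower}). Construct pairs and numbers $\eta_i$ for $\nu$ in the same way. By Step 1, we may apply Lemma \ref{lem:seq}(a) in case (iii) and Lemma \ref{lem:seq}(b) in case (iv). After discarding some pairs and relabeling the rest, we may assume that $\sigma$ and $\tau$ are the identity.

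Let $(C_{4i-3},C_{4i-2})$ be the $i$th pair for $\mu$, and let $(C'_{4i-1},C'_{4i})$ be the $i$th pair for $\nu$. In the unused part of $\Omega$, choose disjoint sets $C_0,E_1,E_2,\ldots$ with $\mu(C_0)=\frac12$ and $\mu(E_i)=2\nu(C'_{4i})$; this is possible because $\sum_i2\nu(C'_{4i})\le\frac14$. Partition $E_i$ into finitely many pieces of diameter at most $\varepsilon_i$. Split each piece into two parts of equal measure, and assign one part to $C_{4i-1}$ and the other to $C_{4i}$. The contrast of these two sets has integral zero over each piece, so in computing its image under $U$ we may subtract from $\Phi_x$ its value at a fixed point of the piece. By (\ref{eq:Phi}) and Minkowski's inequality, the value of $a$ at this contrast is at most $2\varepsilon_i^\alpha$.

Construct $C_0'$, $C'_{4i-3}$, and $C'_{4i-2}$ in the same manner, with the roles of the margins exchanged. Put $f_i=h(C_{4i-3},C_{4i-2})$ and $g_i=h(C_{4i-1},C_{4i})$. These are orthonormal elements of $W_{4i}\ominus W_{4i-4}$ and, if the $\varepsilon_i$ are small enough,
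\begin{equation}
\label{eq:fg}
a(f_i)=\xi_i,\qquad a(g_i)\le\tfrac14\xi_i,\qquad b(g_i')=\eta_i,\qquad b(f_i')\le\tfrac14\eta_i.
\end{equation}

\smallskip
{\em Step 5: The bases.} For (iii), apply Proposition \ref{prop:step} with $M_m=4m$ and with bases for which $P_{4i}=(f_i+g_i)/\sqrt2$. The triangle inequality for $a^{1/2}$ and $b^{1/2}$, together with (\ref{eq:fg}), gives $\A_{4i,4i}\ge\xi_i/8$ and $\B_{4i,4i}\ge\eta_i/8$. Since $\rho_{4i}\ge r_{4i}/8$, the diagonal sum is infinite. By Lemma \ref{lem:single}(a), the series does not converge.

For (iv), take $M_l=4N_l$. Let $A$ and $B$ be the matrices of the forms $a(f,g)$ and $b(f',g')$ on $W_{M_l}\ominus W_{M_{l-1}}$, in an orthonormal basis which contains $f_i$ and $g_i$ for all $i\in G_l$. If $\lambda$ is the mean of the diagonal entries of $A$ then, by (\ref{eq:fg}),
$$
\|A^\circ\|_2^2\ge\sum_{i\in G_l}\big[(a(f_i)-\lambda)^2+(a(g_i)-\lambda)^2\big]\ge\tfrac12\sum_{i\in G_l}\big(a(f_i)-a(g_i)\big)^2\ge\tfrac14|\xi|_{G_l}^2.
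$$
Similarly, $\|B^\circ\|_2\ge\frac12|\eta|_{G_l}$. Let the $P_n$, $M_{l-1}<n\le M_l$, be the basis given by Lemma \ref{lem:rotate}. The expansion of Proposition \ref{prop:step} then satisfies
$$
\sum_{j,k}|\rho_j\rho_k\A_{j,k}\B_{j,k}|\ge\frac{c_0}{256}\sum_{l\ge1}r_{4N_l}^2\,|\xi|_{G_l}|\eta|_{G_l}=\infty.
$$

In all cases, the $P_n$ and $Q_n$ are bounded and have bounded support, so every $\A_{j,k}$ and $\B_{j,k}$ is finite by (\ref{eq:mink}). The remaining assertions are contained in Proposition \ref{prop:step}.
\end{proof}

The distributions just constructed are Lancaster distributions in the usual sense as well. Indeed, the two orthonormal systems either coincide or both have infinite codimension, so they can be completed to bases by adding terms with $\rho_n=0$.

\subsection{Consequences}

\begin{corollary}
\label{cor:weak}
Suppose that
\begin{equation}
\label{eq:weakmoment}
m_X=\sup_{t>0}t^\alpha\Pr(\|X\|>t)<\infty,\qquad m_Y=\sup_{t>0}t^\alpha\Pr(\|Y\|>t)<\infty.
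\end{equation}
Then {\rm(\ref{eq:series})} holds for every Lancaster expansion with $\sum\rho_n^2<\infty$, and
$$
\sum_{j,k}|\rho_j\rho_k\A_{j,k}\B_{j,k}|\le C\,m_X\,m_Y\sum_n\rho_n^2.
$$
If the margins are atomless or equal and {\rm(\ref{eq:weakmoment})} fails then, for every majorant $r$, the series diverges for some member of $\LL(\mu,\nu;r)$.
\end{corollary}

\begin{proof}
Label the terms so that $|\rho_n|$ is nonincreasing and take $r_n=|\rho_n|$, extending a finite sequence by arbitrarily small positive terms. By (\ref{eq:Jcompare}), $J_2\le4m_Xm_Y\sum r_n^2$. If (\ref{eq:weakmoment}) fails then $u$ or $v$ is unbounded, so $J_1=\infty$ for every $r$.
\end{proof}

\begin{corollary}
\label{cor:dvar}
Suppose that $\V(X,X)$ and $\V(Y,Y)$ are finite, as is the case if $\E\|X\|^\alpha$ and $\E\|Y\|^\alpha$ are finite. Then {\rm(\ref{eq:series})} holds, with absolute convergence, for every Lancaster expansion. Moreover, $\mathcal R(X,Y)\le\rho_{\max}$, and the error made by restricting the series to $j,k\le N$ is at most
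\begin{equation}
\label{eq:error}
\rho_{\max}\,\sup_{n>N}|\rho_n|\,\Big(\V^2(X,X)-\sum_{j,k\le N}\A_{j,k}^2\Big)^{1/2}\Big(\V^2(Y,Y)-\sum_{j,k\le N}\B_{j,k}^2\Big)^{1/2}.
\end{equation}
If the margins are atomless or equal and either distance variance is infinite, then absolute convergence fails for some Lancaster expansion with these margins.
\end{corollary}

\begin{proof}
Every orthonormal basis of $L_0^2(\mu)$ gives a Lancaster expansion of $(X,X)$ with all coefficients equal to $1$. Choosing a basis which contains the $P_n$, we deduce from Lemma \ref{lem:single} that $\sum_{j,k}\A_{j,k}^2\le\V^2(X,X)$, and similarly for $Y$. The Cauchy--Schwarz inequality and Lemma \ref{lem:single}(a) now give absolute convergence to $\V^2(X,Y)$, the bound $\V^2(X,Y)\le\rho_{\max}^2\V(X,X)\V(Y,Y)$, and (\ref{eq:error}).

For $r_n\equiv1$ we have $J_2=|u|_\Z\,|v|_\Z$. Applying Theorem \ref{thm:main} to $(X,X)$, we see that $\V(X,X)$ is finite if $\sum u_k^2<\infty$. This covers the case $\E\|X\|^\alpha<\infty$, in which $\sum u_k<\infty$. It also shows that an infinite distance variance forces $J_2=\infty$, so the last assertion follows from Theorem \ref{thm:main}(iv).
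\end{proof}

\begin{remark}
\label{rem:limits}
Suppose that $Y$ is bounded and that $\E\|X\|^{\alpha/2}<\infty$, but that $m_X=\infty$. Since $\Delta(s,t)=\E\big[\Phi_X(s)(\Phi_Y(t)-\E\Phi_Y(t))\big]$, Minkowski's inequality shows that $\V(X,Y)$ is finite for every joint distribution with these margins. If the margins are atomless then, by Corollary \ref{cor:weak}, the series nevertheless diverges for some square-integrable Lancaster density.

If instead $Y$ takes only two values then an expansion has at most one term, and $P_1(X)=\rho_1^{-1}\E(Q_1(Y)\,|\,X)$ is bounded. The series then converges by (\ref{eq:mink}), although $J_1=\infty$. Thus parts (iii) and (iv) of the theorem do require some hypothesis on the margins.
\end{remark}

\section{Examples}
\label{sec:examples}

We apply these results first to the distributions of Subsections \ref{sub:classical} and \ref{sub:cauchy}, and then to margins for which the two conditions of Theorem \ref{thm:main} differ.

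\subsection{The classical distributions}

\begin{proposition}
For every distribution in Subsection {\rm\ref{sub:classical}} and every $\alpha\in(0,2)$, the representation {\rm(\ref{eq:series})} holds with absolute convergence and with the error bound {\rm(\ref{eq:error})}. In the gamma, Poisson, and negative binomial cases, $\mathcal R(X,Y)\le{\rm Corr}(X,Y)$.
\end{proposition}

\begin{proof}
The margins have moments of all orders, so Corollary \ref{cor:dvar} applies. In the last three cases, $0\le\rho_n\le\rho_1={\rm Corr}(X,Y)$ for all $n$.
\end{proof}

No estimates of special functions are needed, and $\zeta$ may have mass at $1$. The last inequality is the analog of a result of Sz\'ekely, et al.~\cite[Theorem 7]{SRB} for the bivariate normal distribution.

\subsection{A bivariate Cauchy distribution}

For $\alpha=1$, Cauchy margins satisfy (\ref{eq:weakmoment}) although they have no first moment. Let $\Li(x)=\sum_{n\ge1}x^n/n^2$ denote the dilogarithm.

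\begin{proposition}
Let $\alpha=1$, and let $(X,Y)$ be as in Subsection {\rm\ref{sub:cauchy}}. Then
$$
\V^2(X,Y)=\frac8{\pi^2(1-\rho^2)}\Big[4\rho\,\Li(\rho)-(2+\rho+\rho^2)\,\Li(\rho^2)\Big].
$$
\end{proposition}

\begin{proof}
Let $\Psi_n(x)=\int_{-\infty}^xP_n\dd\mu$, so that $\Psi_n(\cot\theta)=-\sqrt2\sin(n\theta)/(n\pi)$. This function belongs to $L^2(\R)$ and has Fourier transform $\im\P_n(s)/s$. Since $\gamma_{1,1}=\pi$, Plancherel's theorem gives
$$
\A_{j,k}=\B_{j,k}=2\int_\R\Psi_j(x)\Psi_k(x)\dd x=\frac4{\pi^2jk}\int_0^\pi\frac{\sin j\theta\,\sin k\theta}{\sin^2\theta}\dd\theta.
$$
Because $\sin j\theta/\sin\theta=\sum_{l=0}^{j-1}\e^{\im(j-1-2l)\theta}$, the last integral is $\pi\min(j,k)$ if $j+k$ is even, and is zero otherwise. By Corollary \ref{cor:weak},
$$
\V^2(X,Y)=\frac{16}{\pi^2}\sum_{j+k\ {\rm even}}\frac{\rho^{j+k}}{\max(j,k)^2}
=\frac{16}{\pi^2}\sum_{n=1}^\infty\frac1{n^2}\Big(\rho^{2n}+2\rho^n\,\frac{\rho^{\epsilon(n)}-\rho^n}{1-\rho^2}\Big),
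$$
where $\epsilon(n)$ is $1$ for odd $n$ and $2$ for even $n$. The terms of $\Li(\rho)$ with even $n$ sum to $\frac14\Li(\rho^2)$, and the stated formula follows.
\end{proof}

\subsection{Margins with logarithmically corrected tails}

\begin{proposition}
Let $\mu$ and $\nu$ be atomless and suppose that, as $t\to\infty$,
$$
\Pr(\|X\|>t)\asymp t^{-\alpha}(\log t)^{-\beta},\qquad\Pr(\|Y\|>t)\asymp t^{-\alpha}(\log t)^{-\beta'},
$$
where $0\le\beta\le\beta'$. Let $r_n=n^{-\kappa}$ with $\kappa>0$, and put $\chi=\min(\beta,\frac12)+\min(\beta',\frac12)+2\kappa$. Then the series {\rm(\ref{eq:series})} converges throughout $\LL(\mu,\nu;r)$ if and only if $\beta+\beta'+2\kappa>1$. It converges absolutely throughout that class if and only if either $\chi>1$, or $\chi=1$ and $\beta'>1$.
\end{proposition}

\begin{proof}
We have $u_n^*\asymp n^{-\beta}$ and $v_n^*\asymp n^{-\beta'}$, which proves the first assertion. For large $m$, $d_m=\#I_m\asymp2^{m/\kappa}$ and $4^{-m}\asymp d_m^{-2\kappa}$. The supremum of the $m$th term of (\ref{eq:J2}) therefore lies between constant multiples of $d_m^{1-\chi}$ and $m\,d_m^{1-\chi}$. Hence $J_2$ is finite if $\chi>1$ and infinite if $\chi<1$.

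Let $\chi=1$, so that $\beta<\frac12$. If $\beta'\le\frac12$ then $J_2\ge J_1=\infty$. If $\beta'>\frac12$ then $2\kappa=\frac12-\beta$. In that case $4^{-m}|u|_{\sigma(I_m)}$ is bounded above uniformly in $m$ and $\sigma$, and for $\sigma(n)=n$ it is bounded away from zero for large $m$. Now $\sum_m|v|_{\tau(I_m)}\le\sum_kv_k$, and any finitely many terms of $v$ can be placed at distinct large levels $m$. Hence $J_2$ is finite if and only if $\sum v_k<\infty$, that is, $\beta'>1$.
\end{proof}

For instance, take $\beta=0$, $\beta'=2$, and $\kappa=\frac18$. Then (\ref{eq:series}) is valid throughout the class, although for some densities in the class the hypothesis of \cite[Theorem 4.1]{DER} fails.

\section{Summary and conclusions}

We have replaced the convergence hypothesis in the series representation of \cite{DER} by conditions on the marginal tails and on the size of the Lancaster coefficients. The condition $J_1<\infty$ governs convergence and the condition $J_2<\infty$ governs absolute convergence. Both are sufficient for all margins, and both are necessary for atomless or equal margins. In applications with finite distance variances the series can be used without further verification, and (\ref{eq:error}) bounds the truncation error.

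We have not found exact conditions for unequal margins with atoms. By Remark \ref{rem:limits}, such conditions would have to take account of the atoms as well as the tails.

\end{document}
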